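# The Cost of Moving Trees: Unconditional Quadratic Lower Bounds for Tree Mover's Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph metric can guide the analysis of graph neural networks (GNNs) at scale only if it can be evaluated at scale. The Weisfeiler-Leman test runs in near-linear time at any depth, whereas its quantitative version, the Tree Mover's Distance (TMD), is computed by comparing all pairs of nodes. We prove that a quadratic cost is unavoidable. First, with no complexity assumption, deciding whether the TMD of two $n$-node graphs of bounded degree is at most a given number takes $n^{2-o(1)}$ time on a deterministic random access machine, at depth $n^2$ or at infinite depth. The exponent is exact for the instances we use, and the bound extends to bisimulation metrics and to the simulation preorder. Second, at subpolynomial depth, parallel algorithms need quadratic work unless satisfiability on $v$ variables is solvable in time $2^{v^{1-\Omega(1)}}$. Third, again with no assumption, a message passing network that approximates depth-$L$ TMD even within a factor $2^{L^{1-\varepsilon}}$ needs depth times message length $n^{1-\varepsilon}$.

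## 1 Introduction

Bounds on stability and generalization are stated in terms of a distance between inputs. For message passing GNNs, Chuang and Jegelka (2022) proposed the Tree Mover's Distance, which aligns computation trees by nested optimal transport. It controls the outputs of GNNs and separates the graphs that the Weisfeiler-Leman (WL) test separates. Its drawback is cost. WL equivalence of sparse graphs is decided in near-linear time (Paige and Tarjan, 1987), while the dynamic program for TMD fills a table indexed by pairs of nodes. This paper asks whether a better algorithm, or a network trained to predict the distance, can avoid that table.

The usual way to answer such a question was a reduction from the Strong Exponential Time Hypothesis (SETH). Algorithms announced in 2026 refute even the weaker Exponential Time Hypothesis (see MIT Hardness Group et al., 2026), so such a reduction no longer gives evidence of hardness. Unconditional bounds are known for some problems with a parameter $k$. They have the form $n^{\Omega(k)}$ and say nothing about ordinary message passing.

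We show that the table of pairs can hold an arbitrary computation of its own size. Each step of a computation of length about $n^2$ receives an address of about $2\log n$ bits. One graph stores the first half of the address and the other graph stores the second half. A cheapest transport plan must then supply the correct outcome of every step. A subquadratic algorithm for TMD would therefore speed up every program, including itself.

Our results are the following.

- Every deterministic algorithm needs $n^{2-o(1)}$ time to compare deep TMD with a threshold (Theorem 7). The same holds for bisimulation metrics and for simulation (Corollary 8).
- At subpolynomial depth, a quadratic bound on parallel work follows from the Satisfiability Hypothesis, which is much weaker than SETH (Theorem 9).
- Message passing networks of subquadratic cost cannot approximate TMD within a factor almost exponential in its depth, whatever their weights (Theorem 10).

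## 2 Related Works

**Graph Metrics and Their Embeddings.** TMD belongs to a family of nested transport distances that includes bisimulation metrics (Ferns et al., 2004) and the WL distance (Chen et al., 2022). Davidson and Dym (2025) show that standard sum-based GNNs are not lower Lipschitz with respect to TMD. Sverdlov et al. (2024) construct a GNN that is bi-Lipschitz on graphs of bounded size. Theorem 10 limits the distortion of every such architecture at finite precision.

**Conditional and Unconditional Lower Bounds.** Quadratic bounds for subtree problems (Abboud et al., 2016), earth mover's distance (Rohatgi, 2019) and simulation (Groote and Martens, 2024) rest on SETH or on conjectures about orthogonal vectors. Unconditional bounds by diagonalization go back to Adachi et al. (1984). Bounds of the form $n^{\Omega(k)}$ are known for $k$-pebble games (Berkholz, 2012), intersections of $k$ tree automata (Swernofsky and Wehar, 2015) and $k$-dimensional WL equivalence (OpenAI, 2026). Our division of an address between two graphs follows the division of a work tape among automata in that line of work. To reach exponent two, we must simulate random access without losing a constant factor in the address length, and we must do so inside a metric on undirected graphs. We know of no earlier unconditional superlinear bound for TMD.

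**Techniques.** Heath et al. (2023) showed that circuits with a data-dependent evaluation order simulate random access with polylogarithmic overhead. Proposition 5 is a translation-invariant version of this idea, built from path copying (Sarnak and Tarjan, 1986) and hypercube packing (Nassimi and Sahni, 1981). Our parity gadgets descend from Cai et al. (1992) and Grohe (1999). Repeatedly applying a hypothetical algorithm to itself appears in Paturi and Pudlák (2010) and Williams (2024). Theorem 10 uses the communication method of Loukas (2020) and the sum-check protocol (Lund et al., 1992; Aaronson and Wigderson, 2009). Chen et al. (2019) encode interactive proofs in other similarity measures.

## 3 Background on Tree Mover's Distance

Graphs are simple and undirected, and each node $v$ has a scalar feature $x_v$. Let $w$ be a positive weight function. Write $\mathrm{TD}^k(v,v')$ for the tree distance between the depth-$k$ computation trees of $v\in G_a$ and $v'\in G_b$. Transport between multisets of equal size has a bijection as an optimal plan. Hence $\mathrm{TD}^1(v,v')=|x_v-x_{v'}|$, and for nodes of equal degree,

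$$\mathrm{TD}^{k}(v,v')=|x_v-x_{v'}|+w(k)\min_{\psi:\mathcal N(v)\to\mathcal N(v')}\ \sum_{u\in\mathcal N(v)}\mathrm{TD}^{k-1}(u,\psi(u)),\tag{1}$$

where $\psi$ ranges over bijections. For other pairs we only use $\mathrm{TD}^k(v,v')\ge|x_v-x_{v'}|$. For graphs of equal order,

$$\mathrm{TMD}_w^L(G_a,G_b)=\min_{\psi:V_a\to V_b}\sum_{v\in V_a}\mathrm{TD}^L(v,\psi(v)).$$

**Definition 1 (Interlaced Graphs).** Two 16-regular graphs on $n$ nodes are *interlaced* if all features lie in $\{1,\dots,n\}$, those of $G_a$ are odd, and those of $G_b$ are even.

Every comparison of features then costs at least one. This gives a baseline $\tau_1=1$, $\tau_k=1+16\,w(k)\,\tau_{k-1}$. For $w\equiv1/16$ we have $\tau_k=k$.

**Definition 2 (Tight Pairs).** A pair $(v,v')$ is *$1$-tight* if $|x_v-x_{v'}|=1$. It is *$k$-tight* if it is $1$-tight and some bijection $\mathcal N(v)\to\mathcal N(v')$ consists of $(k-1)$-tight pairs.

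**Lemma 3 (Baseline).** *For interlaced graphs, $\mathrm{TD}^k\ge\tau_k$, with equality exactly on $k$-tight pairs. Also $\mathrm{TMD}^L_w\ge n\tau_L$, with equality exactly when the $L$-tight pairs contain a perfect matching.*

*For constant $w<1/16$, the limits $\mathrm{TD}^\infty$ and $\mathrm{TMD}_w^\infty$ exist and are at least $1/(1-16w)$ and $n/(1-16w)$. In each case equality holds exactly when it holds at every finite depth.*

Sequential algorithms run on a deterministic word RAM with $O(\log n)$-bit words. Any fixed set of word operations computable in time polynomial in the word length is allowed. Logarithms are to base two, and all proofs are in Appendix A.

## 4 Tree Mover's Distance Requires Quadratic Time

### 4.1 From Programs to Cube Systems

The reduction passes through inference rules that look the same at every point of a hypercube.

**Definition 4 (Cube System).** A *cube system* of even dimension $K$ has a finite set of symbols, one of which is $\mathsf{goal}$. A *fact* $\alpha[u]$ consists of a symbol $\alpha$ and an address $u\in\{0,1\}^K$. An *axiom* asserts $\alpha[u]$ for all $u$ in a subcube. A *rule*, with fixed masks $m,m'\in\{0,1\}^K$, states

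$$\alpha[u\oplus m]\ \wedge\ \alpha'[u\oplus m']\ \Longrightarrow\ \beta[u]\qquad\text{for all }u.$$

The *size* $s$ is $K$ plus the number of symbols, axioms and rules. The system *accepts* if some fact $\mathsf{goal}[u]$ is derivable. Its *height* is then the least height of a derivation tree of such a fact.

**Proposition 5 (Programs as Cube Systems).** *Fix a constant $c$. Given a program $Q$, an input $y$ and an integer $k$, one can construct in time $\mathrm{poly}(k,|Q|,|y|)$ a cube system of dimension $k+O(\log k)$ with the following property. It accepts exactly when $Q$, run on $y$ with $ck$-bit words, outputs $1$ within $2^k$ steps. In that case its height is at most $2^k\,\mathrm{poly}(k,|Q|,|y|)$.*

The leading constant in the dimension matters. Addressing a fact by both a time and a memory location would double the dimension and leave no lower bound. We instead route each memory request through a sequence of short addresses, changing one bit at a time.

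### 4.2 From Cube Systems to Graph Distance

**Proposition 6 (Cube Systems as Graphs).** *There is a constant $C_0$ with the following property. A cube system of dimension $K$ and size $s$ determines interlaced graphs on $n$ nodes, where $2^{K/2}\le n=O(s2^{K/2})$, and a pair of nodes $(v_0,v_0')$. The feature and neighbors of any node are computable in time $\mathrm{poly}(s)$.*

1. *If the system rejects, then $(v_0,v_0')$ is $k$-tight for every $k$, and so is every pair in some perfect matching.*
2. *If it accepts with height $d$, then no pair is $L$-tight for $L\ge C_0s(K+d)$.*

A node holds half of an address and a few *share* bits. A pair of nodes specifies a full address, and the XOR of their shares is a claim about the facts there. Neither graph contains these claims. They are chosen by the transport plan.

### 4.3 The Lower Bound

**Theorem 7 (Quadratic Time).** *Let $\varepsilon>0$. No deterministic word RAM decides, in time $O(n^{2-\varepsilon})$, whether two interlaced graphs satisfy*

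$$\mathrm{TMD}^{\,n^2}_{1/16}(G_a,G_b)\le n^3 .$$

*For every fixed $0<w<1/16$, the same holds for deciding $\mathrm{TMD}^\infty_w(G_a,G_b)\le n/(1-16w)$. Both problems can be solved in deterministic time $n^{2+o(1)}$.*

Testing whether these distances are zero is WL equivalence, which takes near-linear time. Thus measuring the difference between computation trees is provably harder than detecting it.

The proof also applies to two classical problems. The *bisimulation metric* of a Markov chain with rewards $x_v$, transition laws $P_v$ and discount $\gamma\in(0,1)$ is the solution of
$$d(v,v')=|x_v-x_{v'}|+\gamma\,\mathcal W_d(P_v,P_{v'}),$$
where $\mathcal W_d$ is the Wasserstein distance with cost $d$. A *simulation* between labelled transition systems is a relation in which each transition of the first state can be answered by an equally labelled transition of the second, leading to a related pair.

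**Corollary 8 (Bisimulation Metrics and Simulation).** *On systems with $n$ states and bounded in- and out-degree, neither of the following can be decided in deterministic time $O(n^{2-\varepsilon})$:*

1. *whether two states have bisimulation distance at most $1/(1-\gamma)$, for any fixed $\gamma$;*
2. *whether one given state simulates another.*

In particular, the quadratic simulation algorithm of Henzinger et al. (1995) has the optimal exponent on sparse systems.

## 5 Shallow TMD and Parallel Algorithms

Theorem 7 needs large depth because it simulates sequential computation. At small depth, TMD still simulates parallel computation. A fast parallel algorithm for TMD can therefore be applied to its own execution, and the savings compound.

The Satisfiability Hypothesis (Stearns and Hunt, 1990) states that there is no $\delta>0$ for which SAT on inputs of length $v$ is solvable in time $2^{O(v^{1-\delta})}$. MIT Hardness Group et al. (2026) propose it as a replacement for the refuted hypotheses.

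**Theorem 9 (Quadratic Work).** *Let $\varepsilon,\gamma\in(0,1)$. Suppose a deterministic CRCW PRAM decides $\mathrm{TMD}^L_{1/16}\le nL$ for interlaced graphs and all $L\le2^{(\log n)^\gamma}$. Suppose it uses $(L\log n)^{O(1)}$ steps and $n^{2-\varepsilon}L^{O(1)}$ processors and memory cells.*

*Then, for some $\delta>0$, satisfiability of polynomial-size circuits with $v$ inputs is decidable in time $2^{O(v^{1-\delta})}$, and the Satisfiability Hypothesis is false. The same conclusion follows from such an algorithm for $\mathrm{TD}^L(v_0,v_0')\le L$.*

The dynamic program (1) computes $\mathrm{TD}^L$ in $(L\log n)^{O(1)}$ steps with $n^2L^{O(1)}$ processors and cells. Under the hypothesis, its exponent is optimal.

## 6 Approximating TMD with Graph Neural Networks

The preceding results concern exact comparisons. For GNNs we can also rule out very coarse approximation.

A *$(t,B)$-network* runs for $t$ rounds. Each node knows its feature, its degree, a unique identifier and a shared random string. In each round it sends $B$ bits along each incident edge and contributes $B$ bits to a global aggregate. The aggregate is formed by any associative and commutative operation on $B$-bit strings and is returned to all nodes. Local computation is unrestricted, and the *embedding* of the graph is the sequence of aggregates.

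The network *approximates TMD within $\kappa$* if some function of the two embeddings lies in $[\mathrm{TMD},\kappa\,\mathrm{TMD}]$ with probability at least $2/3$, for every pair of graphs under consideration. An embedding with distortion $\kappa$ is a special case.

**Theorem 10 (Approximation by GNNs).** *Fix $\varepsilon\in(0,1)$ and any positive weights $w$. Each of the following holds for infinitely many $n$.*

1. *There is a depth $n^{\Omega(1)}\le L\le n^\varepsilon$ at which approximating $\mathrm{TMD}_w^L$ within $2^{L^{1-\varepsilon}}$, on graphs with $n$ nodes and $O(n)$ edges, requires $tB\ge n^{1-\varepsilon}$.*
2. *There is a depth $(\log n)^2\le L\le(\log n)^{O(1)}$ at which the same factor, on graphs with $n$ nodes and $n(\log n)^{O(1)}$ edges, requires $tB\ge n^{1/3}$.*

In the first case, a single forward pass exchanges at least $n^{2-\varepsilon}$ bits. The proof builds a block that multiplies the distance between two nodes by a gain depending on an inner product. Placing many blocks in series turns a small difference in gain into an exponential difference in TMD.

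## 7 Conclusion

Transport between computation trees can carry out arbitrary computations of quadratic length. This gives a quadratic lower bound for deep TMD that depends on no hypothesis. We also obtained bounds at smaller depth for parallel algorithms and for message passing. Theorems 7 and 9 concern deterministic algorithms and exact comparison, and none of our results covers constant depth. Unconditional hardness of approximation for general algorithms remains open.

## A Proofs

### A.1 Preliminaries

**Proof of Lemma 3.** Let $e_k=\mathrm{TD}^k-\tau_k$. Then $e_1\ge0$, and (1) gives

$$e_k(v,v')=e_1(v,v')+w(k)\min_\psi\sum_{u\in\mathcal N(v)}e_{k-1}(u,\psi(u)).$$

By induction $e_k\ge0$, with equality exactly on $k$-tight pairs. Moreover, $\mathrm{TMD}^L_w-n\tau_L=\min_\psi\sum_ve_L(v,\psi(v))$.

For constant $w<1/16$, the inequality $e_2\ge e_1$ and monotonicity of the recursion give $e_{k+1}\ge e_k$. Also $e_k\le n/(1-16w)$. Both excesses therefore converge, and each limit is zero exactly when all its terms are zero. Finally, $\tau_k\to1/(1-16w)$. ∎

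**Array Programs.** It is convenient to describe cube systems at the level of words. An *array program* has finitely many arrays indexed by $\{0,1\}^K$. Each cell is empty or holds a word of a fixed length. Initially one array holds the zero word everywhere and the others are empty.

An instruction consists of arrays $X,Y,Z$, masks $m,m'$ and Boolean circuits $g,\phi$. It acts as follows.

> For every $u$: if $X[u\oplus m]$ and $Y[u\oplus m']$ hold words $x,y$ with $g(u,x,y)=1$, write $\phi(u,x,y)$ into $Z[u]$.

A *round* applies all instructions in parallel, and nothing is ever erased. The program is *conflict-free* if no cell receives two different words. It *accepts* if it ever writes into a designated array.

**Lemma 11.** *A conflict-free array program with a description of length $p\ge K$ can be converted, in time $\mathrm{poly}(p)$, into a cube system of dimension $K$ with the same answer. If the program accepts within $r$ rounds, the height is at most $r\,\mathrm{poly}(p)$.*

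*Proof.* Use one symbol for each triple (array, bit position, bit value), and one for each triple (instruction, wire, bit value). Axioms describe the initial array. They also supply the wires that carry bits of $u$, since fixing one bit defines a subcube.

Rules with masks $m,m'$ copy the bits of $x,y$ to their input wires, repeating a premise where only one is needed. Each binary gate gets one rule per row of its truth table. A value on an output wire of $\phi$, together with the value $1$ on the output wire of $g$, implies the corresponding bit of $Z[u]$. We add redundant gates so that the output of $g$ is fed by at least one bit of $x$ and one bit of $y$. Any bit of the designated array implies $\mathsf{goal}$.

Every bit that the program writes is derivable, and each round adds $\mathrm{poly}(p)$ to the height. Conversely, induction on derivations gives two statements:

- A derived array fact describes the word eventually written in that cell, which is unique by conflict-freeness.
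- A derived wire fact implies that all cells feeding the wire are eventually filled, and that the wire then has the stated value.

Hence $\mathsf{goal}$ is derivable exactly when the program accepts. ∎

Call two addresses *near* if they differ in at most one bit or are consecutive integers. The XOR of two near addresses takes only $O(K)$ values. An operation that fills a cell from two near cells can thus be written as $O(K^2)$ instructions, whose guards select the applicable masks.

### A.2 Proof of Proposition 5

**Step 1: every record is read at most once.** We first put the computation in a normal form. There are an even $K=k+O(\log k)$ and states $z_0,\dots,z_{T-1}$ of polynomial length, where $T=2^{K-1}$, such that

$$z_{t+1}=F\big(z_t,\ z_{\pi(t)\bmod T}\big).\tag{2}$$

Here $F$ is a circuit constructible in polynomial time, and $\pi(t)\in\{0,\dots,2^K-1\}$ is a field of $z_t$. Moreover, $\pi(t)\bmod T\le t$ and **$\pi$ is injective**.

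To obtain this form, let $\ell=ck$ and store the memory in a binary trie of depth $\ell$. A leaf record holds a word and an internal record holds two pointers. Each state has a field for one record, and a pointer to that record is the index of the state. A null pointer represents a subtree of zeros. The state also holds the time, the input, the registers, the root pointer and room for one root-to-leaf path.

To perform a memory access, read the existing records on the path to the address. Then emit new copies of all $\ell+1$ records on that path, from the leaf upward, with updated contents and pointers. The records just read no longer belong to the trie, so they are never read again.

A step that reads a record uses its pointer as $\pi(t)$. Any other step sets $\pi(t)=T+t$. Thus $\pi$ is injective. Each simulated instruction takes $O(\ell)$ steps, and the machine idles once $Q$ has halted or used $2^k$ instructions.

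**Step 2: routes without collisions.** For $0\le i\le K$, let $\rho_i(t)$ be the number of $t'<t$ for which $\pi(t')$ and $\pi(t)$ have the same $i$ leading bits. Injectivity gives $\rho_i(t)<2^{K-i}$. Define the $K$-bit address

$$\nu_i(t)=\big(\text{the }i\text{ leading bits of }\pi(t),\ \ \rho_i(t)\big).$$

Each $\nu_i$ is injective, $\nu_0(t)=t$, and $\nu_K(t)=\pi(t)$.

For $i<K$, let $c_i(t)$ be the $(i+1)$st leading bit of $\pi(t)$. For $0\le j\le K$, let $\nu_{i,j}(t)$ consist of the $K-j$ leading bits of $\nu_i(t)$ and the $j$ trailing bits of $\nu_{i+1}(t)$. As $j$ grows, these addresses lead from $\nu_i(t)$ to $\nu_{i+1}(t)$, changing at most one bit at a time.

*Claim: for fixed $i,j$, the map $t\mapsto(c_i(t),\nu_{i,j}(t))$ is injective.*

If $j\ge K-i$, then $\nu_{i,j}=\nu_{i+1}$ and the claim holds. Otherwise suppose that $t<t'$ have the same image. Then $\pi(t)$ and $\pi(t')$ share $i+1$ leading bits, and $\rho_i(t),\rho_i(t')$ agree outside their last $j$ bits. Therefore

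$$0<\rho_{i+1}(t')-\rho_{i+1}(t)\le\rho_i(t')-\rho_i(t)<2^j .$$

The middle inequality holds because every step in $[t,t')$ counted on the left is also counted on the right. The last $j$ bits of $\nu_{i+1}$ are $\rho_{i+1}\bmod2^j$, so they differ for $t$ and $t'$. This contradiction proves the claim.

Consequently, a word that contains $\pi(t)$, $\nu_i(t)$ and $\nu_{i+1}(t)$ can be *moved* between the last two addresses, in either direction. We use a separate array for each direction and each triple $(i,c_i,j)$. Guards compute the next address from the word. By the claim, words of different steps never meet.

**Step 3: the array program.** Write $z_0$ into $Z[0]$ and use the following operations.

1. From $Z[t]$ with $t<T-1$, write the packet $(\pi(t),\nu_0(t))$ into $P_0[t]$.
2. For $i<K$, the cell $N_i[\nu_i(t)]$ is to hold two counts. They count the steps $t'\le t$ whose pointers share $i$ leading bits with $\pi(t)$, separately for $c_i(t')=0$ and $c_i(t')=1$. If $\rho_i(t)=0$, compute them from the packet $P_i[\nu_i(t)]$. Otherwise compute them from that packet and $N_i[\nu_i(t)-1]$.
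3. From the packet and its counts, compute $\rho_{i+1}(t)$, which is the count for $c_i(t)$ minus one. Append $\nu_{i+1}(t)$ and move the packet to $P_{i+1}[\nu_{i+1}(t)]$.
4. At $P_K[\pi(t)]$, append the word in the near cell $Z[\pi(t)\bmod T]$. Move the packet back along its recorded addresses into $R[t]$.
5. From $Z[t]$ and $R[t]$, write $Z[t+1]$ according to (2).
6. Accept if a state in $Z$ has halted with output $1$.

This description assigns at most one intended word to each cell, by Step 2. An instruction applied to intended words writes only intended words. Hence the program is conflict-free and never writes an incorrect state.

Every intended word is eventually written, by induction on $t$. Indeed, the packet of step $t$ waits only for counts of earlier steps and for a state with index at most $t$. Once the earlier steps are complete, step $t$ takes $O(K^2)$ rounds. Lemma 11 now gives the proposition. ∎

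### A.3 Proof of Proposition 6

**Clauses.** A *clause* $C$ has $r\le3$ slots $(\alpha_j,m_j)$, a forbidden pattern $p\in\{0,1\}^r$, and a domain $U$ that is a subcube or empty. A truth assignment $f$ to the facts *violates* $C$ at $u$ if $u\in U$ and

$$f_C(u):=\big(f(\alpha_j[u\oplus m_j])\big)_{j\le r}=p .$$

We use the following clauses, where $\mathbf e_i$ is the $i$th unit vector.

| Source | Slots | Pattern | Domain |
|---|---|---|---|
| each rule | $(\alpha,m),(\alpha',m'),(\beta,0)$ | $110$ | all addresses |
| each axiom | $(\alpha,0)$ | $0$ | its subcube |
| the goal | $(\mathsf{goal},0)$ | $1$ | all addresses |
| each symbol $\alpha$ | $(\alpha,0),(\mathsf{goal},0)$ | $00$ | empty |
| each $i\le K$ | $(\mathsf{goal},0),(\mathsf{goal},\mathbf e_i)$ | $00$ | empty |

The last two kinds are never violated and serve only to connect the construction. Split every address and mask into halves, $u=(u^a,u^b)$. Every domain is then a product $U^a\times U^b$.

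**The graphs.** For $\sigma\in\{a,b\}$, each clause $C$ and each $h\in\{0,1\}^{K/2}$, the graph $G_\sigma$ has

- *clause nodes* $(C;h;y)$ for $y\in\{0,1\}^r$;
- *test nodes* $(C,z;h;y)$ for $z,y\in\{0,1\}^r$;
- *slot nodes* $(C,j;h;\xi)$ for $j\le r$ and $\xi\in\{0,1\}$.

The three components are the *type*, the *half address* and the *share* of the node. Test types and slot types are regarded as distinct. There are $O(s)$ types.

Join $(C;h;y)$ to every $(C,z;h;y)$ and to every $(C,j;h\oplus m_j^\sigma;y_j)$. For each symbol, arrange the slots that contain it in a path. Join nodes of consecutive slots when they have the same half address and the same share.

A test node $(C,z;h;y)$ is *marked* in $G_a$ if $h\in U^a$ and $y=z$. It is marked in $G_b$ if $h\in U^b$ and $y=z\oplus p$. No other node is marked. Number the types from zero and give a node of type number $c$ the following feature.

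| | unmarked | marked |
|---|---|---|
| $G_a$ | $10c+3$ | $10c+1$ |
| $G_b$ | $10c+2$ | $10c+4$ |

Thus a pair is $1$-tight exactly when its nodes have the same type and are not both marked.

The degree of a node lies between $1$ and $11$ and depends only on its type. To obtain degree $16$, take $16$ copies of each graph. Join the copies of a node $v$ by a Cayley graph of $\mathbb Z_2^4$ with $16-\deg v$ generators. Copies keep their type, half address, share and feature. The resulting graphs are interlaced and have the stated size.

A pair of nodes of equal type has an *address* $u$, formed from their two halves, and a *claim*, the XOR of their shares. Let $(v_0,v_0')$ be a pair at the slot of the goal clause, with both half addresses and both shares zero.

**The system rejects.** Let $f$ be the indicator of the derivable facts. It violates no clause. Call a pair of equal type with address $u$ *faithful* if its claim is $f(\alpha_j[u])$ at a slot $(C,j)$, or $f_C(u)$ at a clause or test node of $C$.

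A faithful pair is $1$-tight, because two marks would imply $u\in U$ and $f_C(u)=p$. Its neighborhoods can be matched by faithful pairs, type by type:

- From a slot $(C,j)$ to the clause $C$, match the share $y$ with $y\oplus f_C(u\oplus m_j)$. This is a bijection between the two sets of neighbors, since coordinate $j$ of the added vector is the current claim.
- Among copies of the current nodes, use any bijection.
- For every other adjacent type there is one neighbor on each side, and these form a faithful pair.

Hence faithful pairs are $k$-tight for every $k$. They contain a perfect matching: keep the type, the copy and the half address $h$, and add to the share the faithful claim at $(h,h)$. The pair $(v_0,v_0')$ is faithful because no goal fact is derivable.

**The system accepts.** We use only two properties.

- **(P1)** A tight pair has equal types and is not doubly marked.
- **(P2)** If $(v,v')$ is $k$-tight with $k\ge2$, every neighbor of $v$ forms a $(k-1)$-tight pair with some neighbor of $v'$.

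They allow us to move a tight pair to any adjacent type, at the cost of one unit of tightness. A move along a path of slots preserves the address and the claim. A move between $C$ and $(C,j)$ shifts the address by $m_j$, and the claim at the slot is coordinate $j$ of the claim at the clause.

A $2$-tight pair at $C$ with address in $U$ cannot claim $p$. Otherwise, moving to the test whose index $z$ is the share in $G_a$ would give two marked nodes.

Let $\mathsf{goal}[u^*]$ have a derivation of height $d$, and suppose some pair is $L$-tight. Using the clauses with empty domain, we reach the goal clause at address $u^*$ in $O(sK)$ moves. The claim there must be $0$. So we hold a pair that claims $0$ for a derivable fact.

Whenever this is the case, move along the path of that symbol to the conclusion slot of the rule or axiom that derives the fact, and enter that clause. For an axiom, the claim is the forbidden pattern, which is a contradiction. For a rule, the claim is not $110$, so some premise is claimed to be $0$. Move to its slot.

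Each such stage takes $O(s)$ moves and lowers the height of the derivation. We reach a contradiction after $O(s(K+d))$ moves in total. ∎

### A.4 Proofs of Theorem 7 and Corollary 8

**Lower bound.** Suppose an algorithm $\mathcal A$ solves one of the two problems in time $O(n^{2-\varepsilon})$, where we may assume $\varepsilon<1$. Define a program $P$ that acts as follows on input $(Q,k)$.

1. Build the cube system of Proposition 5 for the run of $Q$ on input $(Q,k)$, with time limit $2^k$.
2. Build the graphs of Proposition 6. Take $\mathrm{poly}(k,|Q|)$ disjoint copies of each, so that $n^2\ge C_0s(K+d)$ for the height bound $d$ of Proposition 5. Both conclusions of Proposition 6 are preserved.
3. Run $\mathcal A$, and output $1$ exactly when the distance is at most the threshold.

By Lemma 3, $P$ outputs $1$ exactly when $Q$ does not output $1$ on $(Q,k)$ within $2^k$ steps.

For fixed $Q$ we have $n=2^{k/2}\,\mathrm{poly}(k)$. Hence $P$ runs in time $2^{(1-\varepsilon/2)k}\,\mathrm{poly}(k)$, which is below $2^k$ for large $k$. For large $k$ it needs words of $O(k)$ bits, with a constant that depends only on $\mathcal A$. We choose $c$ in Proposition 5 at least that large.

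Now take $Q=P$ and $k$ large. Then $P$ outputs $1$ on $(P,k)$ exactly when it does not, a contradiction.

**Upper bound.** The sets of $k$-tight pairs decrease with $k$, strictly until they stabilize. If all pairs are $1$-tight, they are stable at once. Otherwise the first set has fewer than $n^2$ elements. In both cases they are stable from $k=n^2$ on.

To compute the stable set, start with the $1$-tight pairs and delete any pair whose neighborhoods cannot be matched within the current set. Each test takes constant time. Each deletion requires retesting at most $256$ pairs, so the total time is $O(n^2)$.

By Lemma 3, both problems ask whether the stable set contains a perfect matching. Maximum flow with $m$ edges and polynomially bounded integer capacities takes deterministic time $m^{1+o(1)}$ (van den Brand et al., 2023). This gives time $n^{2+o(1)}$. ∎

**Proof of Corollary 8.** In each case it suffices to read the answer of the cube system from $(v_0,v_0')$, since the diagonal argument then applies unchanged.

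For the first part, take the simple random walk on the disjoint union of the graphs, with features as rewards. Its bisimulation metric is $\mathrm{TD}^\infty$ for $w=\gamma/16$. By Lemma 3 and Proposition 6, $d(v_0,v_0')\le1/(1-\gamma)$ exactly when the system rejects.

For the second part, turn each edge into two transitions, each labelled by the type of its target. Add a loop with a new label at every marked node of $G_a$ and at every unmarked node of $G_b$. If the system rejects, the faithful pairs form a simulation containing $(v_0,v_0')$.

Conversely, the pairs of equal type in any simulation satisfy (P1) and (P2), with no limit on the number of moves. If the system accepts, the argument of Appendix A.3 shows that no such pair exists. ∎

### A.5 Proof of Theorem 9

We use the standard simulation of shared memory by sorting (Batcher, 1968; Nassimi and Sahni, 1981). One step of a deterministic CRCW PRAM with at most $2^{K'}$ processors and cells can be simulated in $\mathrm{poly}(K')$ steps of a $K'$-dimensional hypercube. Its nodes run one fixed program and hold a constant number of words each. By cycling through the dimensions, we may fix in advance which neighbor is read at each step.

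Such a hypercube computation is a conflict-free array program with one array per step.

Call a cube system *shallow* if it rejects or has height at most its size. Let $\mathcal A$ be the assumed algorithm and let $\theta=1-\varepsilon/4$.

**One compression.** Let $S$ be shallow, with dimension $K$ and size $s$. Consider the PRAM that has $S$ built in, writes down the graphs of Proposition 6, and runs $\mathcal A$ with $L=\lceil2C_0s^2\rceil$. It decides whether $S$ accepts, provided that $\log L\le(K/2)^\gamma$. This holds whether $\mathcal A$ tests TMD or $\mathrm{TD}(v_0,v_0')$.

This PRAM takes $s^{O(1)}$ steps and uses $2^{(1-\varepsilon/2)K}s^{O(1)}$ processors and cells. If $(\log s)/K$ is sufficiently small, it fits on a hypercube whose dimension $K'$ is the least even integer with $K'\ge\theta K$.

Apply Lemma 11 and pad with unused symbols. In time $\mathrm{poly}(s)$ we obtain a shallow system with the same answer as $S$, dimension $K'$ and size at most $s^C$. The constant $C\ge2$ depends only on $\mathcal A$.

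**Iteration.** Take a circuit with $v$ inputs and size $\mathrm{poly}(v)$, where $v$ is even without loss of generality. Use it as the guard of a single instruction that writes into the designated array. Lemma 11 gives a shallow system with $K_0=v$ and $s_0=\mathrm{poly}(v)$ that accepts exactly when the circuit is satisfiable.

Compress it $r=\lfloor\eta\log v\rfloor$ times. Here $\eta>0$ is chosen so that $\eta\log C\le\gamma/4$ and $\delta:=\eta\log(1/\theta)\le1/2$. For every $i\le r$,

$$\log s_i\le C^r\log s_0=O(v^{\gamma/4}\log v),\qquad K_i\ge\theta^rv\ge v^{1/2}.$$

For large $v$, both conditions for compression therefore hold at every stage. At the end,

$$K_r\le\theta^rv+\frac{2}{1-\theta}=O(v^{1-\delta}).$$

We decide the last system by applying its rules until no new fact appears. This takes time polynomial in $s_r2^{K_r}$, which is $2^{O(v^{1-\delta})}$. ∎

### A.6 Proof of Theorem 10

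Let $\mathbb F$ be a field of characteristic two with $q$ elements. Let $I\subset\mathbb F$ have $h$ elements, where $h\ge2$ and $q\ge4h$. Alice holds $f_0:I^m\to\{0,1\}$ and Bob holds $f_1:I^m\to\{0,1\}$. Computing their inner product modulo two with error at most $1/3$ requires $\Omega(h^m)$ bits of communication, even with shared randomness (Chor and Goldreich, 1988).

Extend $f_0,f_1$ to polynomials on $\mathbb F^m$ of degree below $h$ in each variable. For $r\in\mathbb F^i$ put

$$S(r)=\sum_{y\in I^{m-i}}f_0(r,y)\,f_1(r,y).$$

Then $S(\varnothing)$ is the inner product.

**One block.** A block is a layered graph. We list its layers from top to bottom and call lower neighbors *children*. Every node has a side $\sigma\in\{0,1\}$.

1. For $0\le i\le m$ there are *claim nodes* $(r;\sigma,\xi)$ with $r\in\mathbb F^i$ and $\xi\in\mathbb F$. For $i=0$ we keep only $\xi=0$. These two nodes are the *terminals* $0$ and $1$ of the block.
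2. For $i<m$, the children of $(r;\sigma,\xi)$ are the nodes $(r;\sigma,g)$, where $g$ ranges over univariate polynomials of degree below $2h$ with $\sum_{y\in I}g(y)=\xi$. The children of $(r;\sigma,g)$ are the claim nodes $((r,\rho);\sigma,g(\rho))$ for $\rho\in\mathbb F$.
3. For $i=m$, the children of $(r;\sigma,\xi)$ are $(r;\sigma,\xi,o)$ for $o\in\{0,1\}$. Their children are the *tests* $(r,y,z;\sigma,\xi,o)$ for $y,z\in\mathbb F$.
4. A test has one child, the *exit* $(\varnothing;\sigma,o\oplus\beta)$. On side $0$, $\beta$ is the indicator of $(y,z)=(f_0(r),\xi)$. On side $1$, it is the indicator of $z=\xi+yf_1(r)$.
5. The exit $(\varnothing;\sigma,e)$ has one child, terminal $e$ of the next block.

**The graphs.** Place $R$ blocks in series and end with two final terminals. Above the first block add nodes $A_0,A_1,B_0,B_1$, where $A_e$ and $B_e$ have terminal $e$ as their child. Above these add four *head nodes* $M_{ee'}$, with children $A_e$ and $B_{e'}$.

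The *height* of a node is its distance to the final terminals. The head has height $\Lambda=R(2m+4)+2$, and we set $L=\Lambda+1$.

Within the blocks, two nodes are in the same *class* if they have the same height and agree before the semicolon. The final terminals form one class, as do $\{A_0,A_1\}$ and $\{B_0,B_1\}$. There are two head classes. The node $M_{ee'}$ has head class $e\oplus e'$ in $G_a$ and $e\oplus e'\oplus1$ in $G_b$. This is the only difference between the graphs.

Give each class its own positive integer as a feature. Then, in both graphs, add a small $\delta\in(0,1/2]$ to the feature of final terminal $1$.

*Nodes of the same class have equally many neighbors in every class, in either graph.* This is immediate for children and for nodes with one parent. The remaining cases are as follows.

- A claim node has $q^{2h-1}$ parents if $i\ge2$. It has $q^{2h-2}$ parents if $i=1$, because $g(\rho)$ and $\sum_{y\in I}g(y)$ are independent linear forms in $g$.
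- An exit has $q$ parents in each test class of its block, one for each $\xi$.
- A terminal has as parents either two exits, or one node $A_e$ and one node $B_e$.
- Each $A_e$ and each $B_e$ has one parent in each head class.

**The gain of a block.** For nodes of the same class define $c(v,v')$ as follows. At the final terminals it is the indicator of $v\ne v'$. Elsewhere it is the least average of $c$ over class-preserving bijections between the children.

Below the head, $c$ is symmetric and $c(v,v)=0$. The recursion is homogeneous. Hence each block multiplies the value between its two lower terminals by the same gain $\Gamma$. The first two terminals have value $\Gamma^R$. Two head nodes of the same class, one from each graph, differ in exactly one index, so their value is $\Gamma^R/2$.

To bound $\Gamma$, give the lower terminals value $1$ and compare $(r;0,\xi)$ with $(r;1,\xi')$, where $r\in\mathbb F^i$. We claim that

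$$q^2c=q-1\ \text{ if }\ \xi+\xi'=S(r),\qquad q^2c\ge q-1+2(1-2h/q)^{m-i}\ \text{ otherwise}.\tag{3}$$

Let $i=m$. As a function of $(y,z)$, the bit $\beta$ is the indicator of a point on side $0$ and of a line on side $1$. The point lies on the line exactly when $\xi+\xi'=S(r)$. Matching equal values of $o$ thus gives $q-1$ disagreements in that case and $q+1$ otherwise. Matching opposite values gives at least $q^2-q-1>q+1$. This proves (3) for $i=m$.

Let $i<m$ and put $g^*(X)=S(r,X)$, which has degree below $2h$. By induction, every pair of claim nodes on opposite sides at the next level has $q^2c\ge q-1$. If $\xi+\xi'=S(r)$, the bijection $g\mapsto g+g^*$ attains this bound. Otherwise every pair of children has $g+g'\ne g^*$, since their sums over $I$ differ. The two polynomials then disagree on at least a $1-2h/q$ fraction of the points $\rho$. This proves (3).

Put $p=(1-2h/q)^m$. We conclude that $q^2\Gamma=q-1$ if the inner product is $0$, and $q^2\Gamma\ge q-1+2p$ if it is $1$.

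**From the gain to TMD.** First, two nodes of the same class at height $j$ satisfy

$$\mathrm{TD}^k(v,v')=0\qquad\text{for }1\le k\le j.\tag{4}$$

This follows by induction on $k$, matching neighbors by class, since these trees contain no final terminal.

Let $D_j$ be the number of children of a node at height $j$. Put $\omega_0=1$ and $\omega_j=w(j+1)D_j\,\omega_{j-1}$. Choose $\delta$ so that $\delta\omega_j\le w(j+1)/2$ for $1\le j\le\Lambda$ and $\delta\omega_\Lambda\le1/2$. This choice does not depend on $f_0,f_1$. For nodes of the same class at height $j$, we have

$$\mathrm{TD}^{j+1}(v,v')=\delta\,\omega_j\,c(v,v').\tag{5}$$

This is clear for $j=0$. For $j\ge1$, a class-preserving bijection pays nothing for the parents, by (4). By induction, the best such bijection costs the right side of (5). Any other bijection pairs two features at distance at least $1/2$. It therefore costs at least $w(j+1)/2\ge\delta\omega_j$, which proves (5).

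Next, a node outside the head has $\mathrm{TD}^k=0$ to its own copy for all $k\le L$. To see this by induction, match its neighbors outside the head with their copies. Match its head neighbors by class, and apply (4) with $k-1\le\Lambda$.

Finally, a head node of $G_a$ costs $\delta\omega_\Lambda\Gamma^R/2$ against a node of its class, by (5). It costs at least $1/2$ against any other node. Each head class has two nodes in each graph. Therefore

$$\mathrm{TMD}_w^L(G_a,G_b)=2\,\delta\,\omega_\Lambda\,\Gamma^R .$$

The distance for inner product $1$ thus exceeds the distance for inner product $0$ by a factor greater than $(1+p/q)^R\ge2^{Rp/q}$. Take $R=\lceil(9mq/p)^{1/\varepsilon}\rceil$. Since $R\le L\le9mR$, we get $L^{1-\varepsilon}\le Rp/q$. An approximation within $2^{L^{1-\varepsilon}}$ therefore reveals the inner product.

**Communication.** Bob simulates the nodes of side $1$ and final terminal $1$. Alice simulates all other nodes. Each player knows the features of their own nodes and the edges at those nodes. Only $2R+2$ edges join the two parts, and a global aggregate costs $2B$ bits.

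Running the network on both graphs therefore takes $O(RtB)$ bits, and so

$$tB=\Omega(h^m/R).$$

The graphs have $Rq^m\le n=O(Rq^{m+2h})$ nodes and $O(qn)$ edges.

**Parameters.** For part 1, fix a power of two $h$, let $q=4h$, and let $m\to\infty$. Then $p=2^{-m}$. Up to terms of order $\log m$,

$$\log L=\frac m\varepsilon,\qquad \log n=m\Big(\log h+2+\frac1\varepsilon\Big),\qquad \log\frac{h^m}R=m\Big(\log h-\frac1\varepsilon\Big).$$

For $h$ large enough in terms of $\varepsilon$, this gives $n^{\Omega(1)}\le L\le n^\varepsilon$ and $tB\ge n^{1-\varepsilon}$.

For part 2, take $m=8^j$, $h=4^j$ and $q=4hm$, and let $j\to\infty$. Then $p\ge1/2$ and $m^{8/3}\le R\le m^{O(1/\varepsilon)}$. Also $\log n=(5/3+o(1))\,m\log m$ and $\log h^m=(2/3)\,m\log m$. Hence $(\log n)^2\le L\le(\log n)^{O(1)}$ and $tB\ge n^{2/5-o(1)}\ge n^{1/3}$. ∎
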